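\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\w}{{\mathbf w}}
\newcommand{\vi}{{\mathbf v}}
\newcommand{\g}{{\mathbf g}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\Prio}{{\mathcal P}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Tracking Individual Clients for a Short Convergence Proof\\ in Prioritized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Prioritized Federated Learning, a server trains a model for a designated set of priority clients and may accept help from the others. Ravi and Shomorony proposed the FedALIGN algorithm for this setting and bounded its error by an $O(1/T)$ term plus a selection bias. We give a short, self-contained proof of their theorem. It applies the textbook inequality for one stochastic gradient step to each client, and compares that client's loss with its loss at the start of the round. No virtual averaged sequence or consensus lemma is needed. For every number $E\ge2$ of local steps we obtain the stated bound, with the same learning rate and constants, and with its heterogeneity term removed. For $E=1$ the printed statement is false, because its bias term leaves out the first round. We give a counterexample, and prove the bound with that round restored.
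\end{abstract}

\section{Introduction}\label{sec:intro}

In Federated Learning (FL), $N$ clients train a common model while keeping their data local. The standard method, FedAvg \cite{mcmahan}, alternates $E$ steps of Stochastic Gradient Descent (SGD) at each client with a weighted average at the server. Prioritized FL \cite{ravi} counts only a subset $\Prio$ of the clients in the objective,
\begin{align}
\textstyle F(\w):=\sum_{k\in\Prio}p_kF_k(\w).
\end{align}
The FedALIGN algorithm lets any other client join a round if its loss at the current model is close to the global loss. The main theorem of Ravi and Shomorony \cite[Theorem~1]{ravi} states that, after $T$ local steps,
\begin{align}\label{eq:original}
\Ex[F(\w_T)]-F^*\le\frac{C_1+C_2\theta_T\Gamma}{T+\gamma}+\rho_T .
\end{align}
Here $\Gamma$ measures heterogeneity among the priority clients and $\rho_T$ is the bias caused by the others. All quantities are defined in Section~\ref{sec:convergence}.

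\textbf{The Existing Proof.} The argument in \cite{ravi} follows a virtual sequence, the average that the server would obtain if it aggregated after every step. Gradients are evaluated at the local models rather than at this average, so the argument must repeatedly move between the two. It uses four preliminary lemmas, a one-step estimate with seven labelled terms and three applications of the AM--GM inequality, and a final induction. Priority and non-priority clients each require their own chain of estimates.

\textbf{Our Approach and Contributions.} We follow the weighted mean of the clients' squared distances to the optimum. Three observations give a recursion for it.
\begin{enumerate}
\item Within a round each client runs ordinary SGD, and aggregation cannot increase this mean.
\item By convexity, a client's loss stays above its tangent plane at the model broadcast at the start of the round. All losses can therefore be evaluated at that one point, at a small cost.
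\item At any one point, the priority losses average to at least $F^*$, and every other loss is at least its own minimum. This produces exactly the bias in $\rho_T$.
\end{enumerate}
The recursion telescopes, and $\Gamma$ never appears. This proves \eqref{eq:original} without the term $C_2\theta_T\Gamma$ for all $E\ge2$. For $E=1$ the same conclusion holds once the sum defining $\rho_T$ starts at time $0$ instead of time $1$. Section~\ref{sec:example} shows that a correction is necessary in that case.

\section{Problem Setting and Related Works}\label{sec:related}

Client $k$ has an objective $F_k:\mathbb R^m\to\mathbb R$ with minimum value $F_k^*$, and a weight $p_k\ge0$. The weights are normalized so that $\sum_{k\in\Prio}p_k=1$. We write $\w^*$ for the minimizer of $F$, and set
\[
\textstyle F^*:=F(\w^*),\qquad \Gamma_k:=F_k(\w^*)-F_k^*\ge0,\qquad \Gamma:=\sum_{k\in\Prio}p_k\Gamma_k\ge0 .
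\]
The works below are cited for context and credit. Our proof invokes none of their results.

\textbf{Analyses Based on a Virtual Sequence.} Stich \cite{stich} analyzed local SGD through the virtual average, and Li et al.\ \cite{li} treated heterogeneous data using $\Gamma$. Cho et al.\ \cite{cho} allowed biased client selection. The proof in \cite{ravi} builds on the last two papers, and we know of no other proof of \eqref{eq:original}. For FedAvg itself it is known that $\Gamma$ can be avoided: Qu et al.\ \cite{qu} refine the virtual-sequence argument to obtain a rate without $\Gamma$ that is asymptotically sharper than ours. They use a different learning rate and do not consider model-dependent selection.

\textbf{Subgradient Methods.} Comparing each component function with its value at the start of a cycle is the device of Nedi\'c and Bertsekas \cite{nedic} for incremental subgradient methods. We apply it to a communication round. Within FL, the closest work in technique is that of Rahimi and Kalogerias \cite{rahimi25,rahimi26}, who also pass from the aggregate to subgradient estimates for individual clients. They obtain an $O(1/\sqrt T)$ rate for convex, possibly nonsmooth losses, with participation independent of the model.

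\textbf{Strongly Convex SGD.} The one-step SGD inequality and telescoping with polynomial weights are standard; see Lacoste-Julien et al.\ \cite{lacoste}. Controlling the initial distance by the gradient bound appears in \cite{rakhlin,li}. Our contribution is to show that these elementary tools, together with the bias inequality \eqref{eq:bias}, give the whole FedALIGN guarantee with its constants.

\section{FedALIGN and Convergence Analysis}\label{sec:convergence}

\subsection{FedALIGN}

Rounds begin at the multiples of $E$, and $\tau(t):=E\lfloor t/E\rfloor$ is the start of the round containing step $t$. The initial model $\w_0$ is fixed. At the start $\tau$ of a round, every client sets $\w_\tau^k=\w_\tau$. Given a threshold $\epsilon_\tau\ge0$, the admitted clients are indicated by
\[
I_{k,\tau}:=\begin{cases}1,&k\in\Prio,\\ \mathbf 1\{|F_k(\w_\tau)-F(\w_\tau)|<\epsilon_\tau\},&k\notin\Prio.\end{cases}
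\]
The aggregation weights are
\begin{align}
q_k(t):=\frac{p_kI_{k,\tau(t)}}{Z_t},\qquad Z_t:=1+\sum_{k\notin\Prio}p_kI_{k,\tau(t)} .
\end{align}
They sum to one and are constant within a round. At step $t$, client $k$ draws a stochastic gradient $\g_t^k$ at $\w_t^k$ and computes
\[
\vi_{t+1}^k:=\w_t^k-\eta_t\g_t^k .
\]
If $E$ does not divide $t+1$, then $\w_{t+1}^k:=\vi_{t+1}^k$. Otherwise the round ends, and the server broadcasts $\w_{t+1}:=\sum_kq_k(t)\vi_{t+1}^k$.

\textbf{On the timing of selection.} A round is aggregated with the weights determined by the model broadcast at its start. This is the rule described in \cite[Section~3.1]{ravi}, and the update identity for the virtual sequence in that paper relies on it.

\subsection{Convergence Analysis}

We use the four assumptions of \cite{ravi}, written in their standard form. Let $\Ex_t$ denote expectation conditioned on everything that precedes the drawing of the gradients $\g_t^k$.

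\begin{assumption}\label{as:smooth} (Smoothness)
$F_k(\y)\le F_k(\x)+\ip{\nabla F_k(\x)}{\y-\x}+\frac L2\|\y-\x\|^2$ for all $k,\x,\y$.
\end{assumption}

\begin{assumption}\label{as:convex} (Strong Convexity)
$F_k(\y)\ge F_k(\x)+\ip{\nabla F_k(\x)}{\y-\x}+\frac\mu2\|\y-\x\|^2$ for all $k,\x,\y$, where $\mu>0$.
\end{assumption}

\begin{assumption}\label{as:var} (Gradient Noise)
$\Ex_t\g_t^k=\nabla F_k(\w_t^k)$ and $\Ex_t\|\g_t^k-\nabla F_k(\w_t^k)\|^2\le\sigma^2$ for all $k,t$.
\end{assumption}

\begin{assumption}\label{as:G} (Bounded Second Moment)
$\Ex_t\|\g_t^k\|^2\le G^2$ for all $k,t$.
\end{assumption}

We require the last two assumptions only at the iterates, since no strongly convex function has bounded gradients on all of $\mathbb R^m$. By Jensen's inequality they imply $\|\nabla F_k(\w_t^k)\|\le G$.

\begin{theorem}\label{thm:conv} (Convergence)
Let Assumptions~\ref{as:smooth}--\ref{as:G} hold. Run \textnormal{FedALIGN} with arbitrary thresholds $\epsilon_t\ge0$ and with $\eta_t=\frac2{\mu(t+\gamma)}$, where $\gamma=\max\{\frac{8L}\mu,E\}$. For every positive multiple $T$ of $E$,
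\begin{align}\label{eq:main}
\Ex[F(\w_T)]-F^*\le\frac{C_1}{T+\gamma}+\rho_T+\mathbf 1\{E=1\}\,\frac{2L\,\Ex\beta_0}{\mu(T+\gamma-2)},
\end{align}
where $\beta_t:=\sum_{k\notin\Prio}q_k(t)\Gamma_k$ and
\[
C_1:=\frac{2L}{\mu^2}\left(\sigma^2+8(E-1)^2G^2\right)+\frac{4L^2}\mu\|\w_0-\w^*\|^2,\qquad
\rho_T:=\frac{2L}{\mu(T+\gamma-2)}\sum_{t=1}^{T-1}\Ex\beta_t .
\]
\end{theorem}

The complete proof is in Appendix~\ref{app:proof}.

\textbf{Recovering the original bound.} The quantities $C_1$ and $\rho_T$ are those of \cite{ravi}. The remaining quantities in \eqref{eq:original} are
\[
C_2:=\frac{12L^2}{\mu^2},\qquad \theta_T:=\frac1{T+\gamma-2}\sum_{t=1}^{T-1}\Ex\left[\frac1{Z_t}\right].
\]
Since $Z_t\ge1$ and $\gamma\ge8$, we have $\theta_T\in[0,1]$ and $C_2\theta_T\Gamma\ge0$. Hence \eqref{eq:main} implies \eqref{eq:original} for every $E\ge2$.

\textbf{The case $E=1$.} The last term of \eqref{eq:main} is the missing $t=0$ summand of $\rho_T$. It vanishes if the first round uses only priority clients, as in the experiments of \cite{ravi}, and then \eqref{eq:original} holds as printed.

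\textbf{Dependence on $E$.} For $E\ge2$ the proof shows that $\sigma^2+8(E-1)^2G^2$ in $C_1$ can be replaced by the smaller quantity $(17E-7)G^2/4$, which is linear in $E$.

\section{A Two-Client Example}\label{sec:example}

We show that \eqref{eq:original} can fail when $E=1$. Take $\Prio=\{1\}$, $p_1=p_2=1$, and
\[
F_1(w)=\tfrac12w^2,\qquad F_2(w)=\tfrac12(w-1)^2,\qquad w_0=w^*=0,
\]
with exact gradients. Then $L=\mu=1$, $\sigma=0$ and $\gamma=8$. Set $\epsilon_0=1$ and $\epsilon_t=0$ for $t\ge1$, so that client $2$ joins the first round only. This gives $w_1=1/8$ and $w_{t+1}=(1-\eta_t)w_t>0$ for $t\ge1$. The iterates stay in $[0,1]$, so Assumption~\ref{as:G} holds with $G=1$.

Here $C_1=\Gamma=\rho_T=0$, so the right side of \eqref{eq:original} is zero. The left side is $w_T^2/2>0$ for every $T\ge1$. The discrepancy comes from the induction in \cite{ravi}, which drops the error terms of the step from $t=0$ to $t=1$.

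\section{Concluding Remarks}

The FedALIGN guarantee follows from the analysis of single-machine SGD, one tangent-plane inequality, and the optimality of $\w^*$ for the priority clients. Because the term $\theta_T\Gamma$ can be deleted for every choice of thresholds, a decrease in $\theta_T$ does not by itself show that non-priority clients speed up training. Explaining the gains observed in \cite{ravi} seems to call for an analysis that uses the loss-matching rule, or the variance reduction that additional clients provide.

\begin{thebibliography}{11}

\bibitem{mcmahan}
H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas.
Communication-efficient learning of deep networks from decentralized data.
In \emph{AISTATS}, 2017.

\bibitem{ravi}
A.~N. Ravi and I.~Shomorony.
Utilizing free clients in federated learning for focused model enhancement.
arXiv:2310.04515, 2023.

\bibitem{stich}
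S.~U. Stich.
Local SGD converges fast and communicates little.
In \emph{ICLR}, 2019.

\bibitem{li}
X.~Li, K.~Huang, W.~Yang, S.~Wang, and Z.~Zhang.
On the convergence of FedAvg on non-IID data.
In \emph{ICLR}, 2020. arXiv:1907.02189.

\bibitem{cho}
Y.~J. Cho, J.~Wang, and G.~Joshi.
Client selection in federated learning: Convergence analysis and power-of-choice selection strategies.
arXiv:2010.01243, 2020.

\bibitem{qu}
Z.~Qu, K.~Lin, Z.~Li, J.~Zhou, and Z.~Zhou.
A unified linear speedup analysis of federated averaging and Nesterov FedAvg.
\emph{Journal of Artificial Intelligence Research}, 78:1143--1200, 2023.

\bibitem{nedic}
A.~Nedi\'c and D.~P. Bertsekas.
Incremental subgradient methods for nondifferentiable optimization.
\emph{SIAM Journal on Optimization}, 12(1):109--138, 2001.

\bibitem{rahimi25}
H.~Rahimi and D.~Kalogerias.
Convergence of agnostic federated averaging.
arXiv:2507.10325, 2025.

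\bibitem{rahimi26}
H.~Rahimi and D.~Kalogerias.
FedeRage: Provably convergent agnostic federated learning under general client drift.
arXiv:2609.21057, 2026.

\bibitem{lacoste}
S.~Lacoste-Julien, M.~Schmidt, and F.~Bach.
A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method.
arXiv:1212.2002, 2012.

\bibitem{rakhlin}
A.~Rakhlin, O.~Shamir, and K.~Sridharan.
Making gradient descent optimal for strongly convex stochastic optimization.
In \emph{ICML}, 2012. arXiv:1109.5647.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:conv}}\label{app:proof}

\subsection{Definitions and preliminaries}

Define
\[
\textstyle \Delta_t:=\Ex\sum_kq_k(t)\|\w_t^k-\w^*\|^2,\qquad H_t:=\sum_kq_k(t)F_k .
\]
When $E$ divides $t$, we have $\Delta_t=\Ex\|\w_t-\w^*\|^2$. We need three inequalities. First,
\begin{align}\label{eq:jensen}
\textstyle \Delta_{t+1}\le\Ex\sum_kq_k(t)\|\vi_{t+1}^k-\w^*\|^2 .
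\end{align}
This is an equality inside a round, and follows from the convexity of $\|\cdot\|^2$ at the end of a round.

Second, for every $\x$ we have $F(\x)\ge F^*$ and $F_k(\x)\ge F_k^*$, so
\begin{align}\label{eq:bias}
H_t(\w^*)-H_t(\x)=\frac{F^*-F(\x)}{Z_t}+\sum_{k\notin\Prio}q_k(t)\big(F_k(\w^*)-F_k(\x)\big)\le\beta_t .
\end{align}

Third, let a point $\x$ and a $\mu$-strongly convex function $f$ be known before step $t$, and let $\Ex_t\g=\nabla f(\x)$. Expanding the square and bounding $\ip{\nabla f(\x)}{\w^*-\x}$ by strong convexity gives
\begin{align}\label{eq:sgd}
\Ex_t\|\x-\eta_t\g-\w^*\|^2\le(1-\mu\eta_t)\|\x-\w^*\|^2+2\eta_t\big(f(\w^*)-f(\x)\big)+\eta_t^2\,\Ex_t\|\g\|^2 .
\end{align}

\subsection{One-step SGD}

\begin{lemma}\label{lem:step} (One-step recursion)
Let $B:=(4E-3)G^2$ if $E\ge2$, and $B:=\sigma^2$ if $E=1$. For all $t\ge0$,
\begin{align}\label{eq:step}
\Delta_{t+1}\le(1-\mu\eta_t)\Delta_t+\eta_t^2B+2\eta_t\,\Ex\beta_t .
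\end{align}
\end{lemma}

We first deduce the theorem from the lemma. Put $s=t+\gamma$ and multiply \eqref{eq:step} by $s(s-1)$:
\[
s(s-1)\Delta_{t+1}\le(s-1)(s-2)\Delta_t+\frac{4B}{\mu^2}+\frac{4(s-1)}\mu\,\Ex\beta_t .
\]
Let $S=T+\gamma$, and let $r\in\{0,1\}$ with $r<T$. Summing over $r\le t<T$ gives
\[
(S-1)(S-2)\Delta_T\le\gamma(r+\gamma-2)\Delta_r+\frac{4BT}{\mu^2}+\frac{4(S-1)}\mu\sum_{t=r}^{T-1}\Ex\beta_t .
\]
Both $r+\gamma-2$ and $T$ are at most $S-3\le(S-1)(S-2)/S$. Smoothness and $\nabla F(\w^*)=0$ therefore yield
\begin{align}\label{eq:summed}
\Ex[F(\w_T)]-F^*\le\frac L2\Delta_T\le\frac1S\left(\frac{L\gamma\Delta_r}2+\frac{2LB}{\mu^2}\right)+\frac{2L}{\mu(S-2)}\sum_{t=r}^{T-1}\Ex\beta_t .
\end{align}

\textbf{Case $E=1$.} Take $r=0$. Since $\gamma=8L/\mu$ and $B=\sigma^2$, \eqref{eq:summed} is exactly \eqref{eq:main}.

\textbf{Case $E\ge2$.} Take $r=1$, so that the last term of \eqref{eq:summed} is $\rho_T$. Strong convexity gives $\mu\sqrt{\Delta_0}\le\|\nabla F(\w_0)\|\le G$. Expand the square in \eqref{eq:jensen} at $t=0$, and use $\gamma\eta_0=2/\mu$ and $8\le\gamma\le8L/\mu+E$:
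\[
\gamma\Delta_1\le\gamma\left(\Delta_0+2\eta_0G\sqrt{\Delta_0}+\eta_0^2G^2\right)\le\frac{8L}\mu\Delta_0+(E+4+1)\frac{G^2}{\mu^2}.
\]
The parenthesis in \eqref{eq:summed} is thus at most $\frac{4L^2}\mu\Delta_0+\frac{L}{2\mu^2}(17E-7)G^2$. This is at most $C_1$, because $17E-7\le27(E-1)\le32(E-1)^2$. Theorem~\ref{thm:conv} follows. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

\textbf{Case $E\ge2$.} Write $\tau=\tau(t)$. For $\tau\le i<t$ we have $\eta_i\le2\eta_t$, since $t-i\le E\le\gamma$. Convexity of $F_k$ at $\w_\tau$, followed by Cauchy--Schwarz and Assumption~\ref{as:G}, gives
\begin{align}\label{eq:tangent}
\Ex_\tau F_k(\w_t^k)\ge F_k(\w_\tau)-\sum_{i=\tau}^{t-1}\eta_i\,\Ex_\tau\ip{\nabla F_k(\w_\tau)}{\g_i^k}\ge F_k(\w_\tau)-2(E-1)\eta_tG^2 .
\end{align}
Apply \eqref{eq:sgd} with $(f,\x,\g)=(F_k,\w_t^k,\g_t^k)$, take $\Ex_\tau$, and insert \eqref{eq:tangent}:
\[
\Ex_\tau\|\vi_{t+1}^k-\w^*\|^2\le(1-\mu\eta_t)\,\Ex_\tau\|\w_t^k-\w^*\|^2+2\eta_t\big(F_k(\w^*)-F_k(\w_\tau)\big)+(4E-3)\eta_t^2G^2 .
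\]
Multiply by $q_k(t)$, which is known at time $\tau$, and sum over $k$. By \eqref{eq:bias} with $\x=\w_\tau$, the middle terms add up to at most $2\eta_t\beta_t$. Taking expectations and using \eqref{eq:jensen} gives \eqref{eq:step}.

\textbf{Case $E=1$.} A round is now one SGD step on $H_t$, namely $\w_{t+1}=\w_t-\eta_t\g$ with $\g=\sum_kq_k(t)\g_t^k$. By convexity of $\|\cdot\|^2$, the conditional variance of $\g$ is at most $\sigma^2$. Put $\y=\w_t-\eta_t\nabla H_t(\w_t)$. Smoothness and $\eta_t\le1/L$ give $H_t(\y)\le H_t(\w_t)-\frac{\eta_t}2\|\nabla H_t(\w_t)\|^2$, so
\[
\eta_t^2\,\Ex_t\|\g\|^2\le\eta_t^2\sigma^2+2\eta_t\big(H_t(\w_t)-H_t(\y)\big).
\]
Insert this into \eqref{eq:sgd} with $f=H_t$ and $\x=\w_t$. The function values combine to $2\eta_t(H_t(\w^*)-H_t(\y))$, which is at most $2\eta_t\beta_t$ by \eqref{eq:bias}. Taking expectations gives \eqref{eq:step}. \qed

\subsection{Extensions to partial participation}

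This subsection is not needed for Theorem~\ref{thm:conv}. The proof uses the selection rule only through the fact that $I_{k,\tau}$ is known at the start of the round. The theorem therefore holds for any participation pattern of the non-priority clients with this property.

For $E\ge2$ the priority clients may also be sampled. Suppose that in each round the server draws $K$ indices from $\Prio$ with replacement, with probabilities $p_k$, independently of the past and of that round's mini-batches. A priority client drawn $n_k$ times receives weight $n_k/(KZ_t)$, and the other clients keep their weights. Define the local iterates of every client, drawn or not, and reveal the draw at the end of the round. The new weights sum to one and have conditional means $q_k(t)$. Hence \eqref{eq:jensen} still holds by convexity, and \eqref{eq:main} follows with the same learning rate and constants.

\end{document}
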